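\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MK}{\mathrm{MK}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Transportation Distances on the Circle by Counting Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula for the optimal transportation
cost between two distributions on the circle, when the ground cost is a convex
and increasing function of the geodesic distance. The formula expresses this
cost as an infimum over the shifts of one quantile function. We first compare
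an arbitrary transport plan with one explicit shift, by counting how many times
a moving particle crosses a given point. The comparison is the inequality
$\E|N|\ge|\E N|$. The formula then follows by writing the ground cost as a
mixture of absolute values. The proof uses no result of transportation theory,
not even the case of the real line, and needs neither exchanges of masses nor
approximations. It applies to all probability measures, discrete or not. In a
last part, we compare it with the earlier proofs.
\end{abstract}

\section{Introduction}\label{sec:intro}

The problem of Monge and Kantorovich asks for the cheapest way to move a
probability distribution $f$ onto another one, $g$. If a unit of mass travels
from $x$ to $y$ at the price $c(x,y)$, the quantity to be computed is
\begin{equation}\label{eq:MK}
  \MK_c(f,g):=\inf_{\pi\in\Pi(f,g)}\iint c(x,y)\,d\pi(x,y),
\end{equation}
where $\Pi(f,g)$ consists of the \emph{transport plans}, that is, the joint
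laws whose marginals are $f$ and $g$. On the real line, for a convex and
increasing function of the distance, it is optimal to pair quantiles of equal
level~\cite{Villani}. A circle has no first point, so the levels are only
defined up to a shift. It turns out that optimizing this single parameter
solves the problem.

When the cost is the distance itself, this fact goes back to the work of Karp
and Li~\cite{KL} and Werman \emph{et al.}~\cite{Werman} on matchings, and to
Cabrelli and Molter~\cite{CM} for measures. Convex costs were treated by Delon,
Salomon and Sobolevski~\cite{DSS}, through a theory of locally optimal plans on
the universal cover. Delon, Rabin and Gousseau~\cite[Theorem~1]{DRG}, motivated
by histograms of hues and orientations, gave a more elementary proof for
discrete distributions. They exchange destinations until they find a point at
which the circle can be cut. Special cases are also proved by exchange
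arguments in Bao and Zhang~\cite{BZ} and in the book of Peyr\'e~\cite{Peyre}.

The goal of this paper is to prove the theorem of~\cite{DRG} by a direct
computation, without studying optimal plans at all. The ingredients are
classical. Lifting a plan to $\R$ and attaching a rotation number to it are
central in~\cite{DSS}. The net flow through a point is the usual tool for the
linear cost~\cite{KL,Werman,CM}. On the line, writing the cost as an integral
of indicator functions, and bounding each term by means of the marginals, is
the method of Dall'Aglio~\cite{DA}, Vallender~\cite{Vallender} and Cambanis
\emph{et al.}~\cite{CSS}. The reduction of convex functions to the functions
$|z-s|$ is that of Hardy, Littlewood and P\'olya~\cite{HLP}. Our contribution
is to observe that the method of the line works on the circle once indicator
functions are replaced by integer parts, because a single shift, read off from
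the plan, serves for all values of $s$.

\paragraph{\emph{Outline}}
Section~\ref{sec:circle} states the theorem, explains the idea of the proof and
derives two particular cases. Section~\ref{sec:comparison} compares the proof
with the earlier ones. The complete proof is in Appendix~\ref{sec:appendix}.

\section{The transportation problem on the circle}\label{sec:circle}

\subsection{Definitions}\label{sec:definitions}

We identify $S^1=\R/\Z$ with $[0,1)$. The geodesic distance is
$d(x,y)=\min_{k\in\Z}|y+k-x|$. We write $\fl{z}$ for the largest integer not
exceeding $z$, and $\E$ for expectation.

Let $f$ be a Borel probability measure on $S^1$. As in~\cite{DRG}, its
cumulative distribution function $F:\R\to\R$ is defined by
\[
  F(t)=f\big([0,t)\big)\quad\text{for } t\in[0,1),\qquad
  F(t+1)=F(t)+1\quad\text{for } t\in\R .
\]
This function is nondecreasing and left continuous. Its pseudo-inverse is
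$F^{-1}(u)=\inf\{t;\ F(t)>u\}$, and satisfies $F^{-1}(u+1)=F^{-1}(u)+1$. For a
second probability measure $g$, we define $G$ in the same way and set
$G^\alpha=G-\alpha$, so that $(G^\alpha)^{-1}(u)=G^{-1}(u+\alpha)$.

\subsection{Convex functions of the distance}

\subsubsection{The formula for the optimal cost}

\begin{theorem}\label{thm}
Let $c(x,y)=h(d(x,y))$, where $h:[0,\infty)\to[0,\infty)$ is convex and
nondecreasing. For all Borel probability measures $f$ and $g$ on $S^1$,
\begin{equation}\label{eq:main}
  \MK_c(f,g)=\inf_{\alpha\in\R}\Phi(\alpha),\qquad\text{where}\quad
  \Phi(\alpha):=\int_0^1 h\big(|F^{-1}-(G^\alpha)^{-1}|\big).
\end{equation}
\end{theorem}

Theorem~1 of~\cite{DRG} is the case where $f$ and $g$ are discrete.

\paragraph{\emph{Idea of the proof}}
Each pairing of shifted quantiles defines a plan, so the point is to bound the
cost of an arbitrary plan from below. View this plan as a random particle,
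which starts at $X\in[0,1)$ and follows a shortest arc, unrolled on $\R$, to a
point $Y$. The signed number of times it crosses the point $t$ of the circle is
\[
  N_t=\fl{Y-t}-\fl{X-t},
\]
and the length of its trip is $\int_0^1|N_t|\,dt$. The net flow $\E N_t$ equals
$F(t)-G^\alpha(t)$, where $\alpha=\E\fl{Y}$. The total flow $\E|N_t|$ is at
least $|\E N_t|$. The pairing of $F^{-1}$ with $(G^\alpha)^{-1}$ attains this
bound, since its particles never cross $t$ in opposite directions. It therefore
does at least as well as the given plan for the cost $|Y-X|$. The same
computation with $Y-s$ in place of $Y$ shows that the \emph{same} pairing does
at least as well for every cost $|Y-X-s|$. Up to constants, $h(|Y-X|)$ is a
positive mixture of these costs.

\subsubsection{The case of the linear cost}

For $h(r)=r$, the equality in Proposition~\ref{prop} of the appendix, taken at
$s=0$, reads $\Phi(\alpha)=\int_0^1|F-G^\alpha|$. We recover the formula
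of~\cite{Werman,CM},
\[
  \MK_d(f,g)=\inf_{\alpha\in\R}\int_0^1|F-G-\alpha| .
\]

\subsubsection{Equal masses}

The existence of a cut is the main step in~\cite{DRG}. We do not use it, but it
can be deduced from the theorem. Let $F_x(t)=F(x+t)-F(x)$, and define $G_x$
likewise.

\begin{corollary}
Let $c$ be as in Theorem~\ref{thm}, and let $f=\frac1P\sum_{k=1}^P\delta_{x_k}$
and $g=\frac1P\sum_{k=1}^P\delta_{y_k}$, the $2P$ points being distinct. There
is a point $x$, different from all of them, such that
$\MK_c(f,g)=\int_0^1h(|F_x^{-1}-G_x^{-1}|)$. In other words, it is optimal to
cut the circle at $x$ and to match the points in order.
\end{corollary}

\begin{proof}
The functions $F^{-1}$ and $G^{-1}$ are constant on each interval
$[\frac kP,\frac{k+1}P)$, so $\Phi$ is affine on each $[\frac kP,\frac{k+1}P]$.
The periodic step function $G-F$ has values in $\frac1P\Z$ and jumps of size
$\frac1P$. Away from its jumps, it thus takes every value of $\frac1P\Z$
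between its minimum $\alpha_-$ and its maximum $\alpha_+$. For
$\alpha\ge\alpha_+$ we have $G^\alpha\le F$, hence
$G^{-1}(u+\alpha)\ge F^{-1}(u)$, so $\Phi$ is nondecreasing on
$[\alpha_+,\infty)$. Similarly, it is nonincreasing on $(-\infty,\alpha_-]$.
Therefore $\Phi$ is minimal at $\alpha=G(x)-F(x)$ for some $x$ carrying no
mass. For this $\alpha$, we have
$(F_x^{-1}-G_x^{-1})(u)=(F^{-1}-(G^\alpha)^{-1})(u+F(x))$. This function has
period $1$, so the integral in the statement equals $\Phi(\alpha)$.
\end{proof}

\section{In what sense is the proof simpler?}\label{sec:comparison}

The earlier proofs that we know for nonlinear convex costs all determine the
structure of an optimal plan, by exchanging the destinations of masses.

\begin{itemize}
\item In~\cite{DRG}, Birkhoff's theorem reduces the case of equal masses to
permutations. For distinct points and strictly convex $h$, a case analysis on
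pairs of arcs and a propagation around the circle produce a cut. The theorem on
the line is then applied, and cuts are converted into shifts. Three limiting
arguments remove the assumptions of strict convexity, distinct points and
rational masses.

\item In~\cite{DSS}, plans of infinite mass on $\R\times\R$ are conjugated to
plans with uniform marginals. The locally optimal ones are identified with
shifts by an infinite sequence of local modifications, and their average cost
is then related to the problem on the circle. This approach also covers costs
satisfying the Monge condition which are not functions of $y-x$. We do not
treat those.

\item Theorem~3.1 of~\cite{BZ} concerns densities and the quadratic cost. Its
proof starts from the Brenier--McCann theorem, finds a cut by cyclical
monotonicity, and ends with an approximation. The exchange argument
in~\cite{Peyre} is stated for equal masses and the costs $d^p$, $p>1$. To reach
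the theorem of~\cite{DRG} along these lines, one still needs Birkhoff's theorem
and limiting arguments.
\end{itemize}

None of these steps occurs in Appendix~\ref{sec:appendix}, which does not even
need an optimal plan to exist. It uses three identities on integer parts, the
inequality $\E|N|\ge|\E N|$, Tonelli's theorem, and the fact that a convex
function is the integral of its nondecreasing right derivative. Atoms,
coinciding points, irrational masses and affine pieces of $h$ require no
separate treatment.

\section{Conclusion}

We have obtained the formula for convex transportation costs on the circle by
comparing the total flow through a point with the net flow. The argument gives
slightly more than the formula. To each transport plan it associates an
explicit shift, the mean winding number $\E\fl{Y}$, which does at least as well
as this plan for all convex nondecreasing functions $h$ at once.

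\appendix
\section{Appendix: Proof of Theorem~\ref{thm}}\label{sec:appendix}

This appendix relies only on the definitions of Section~\ref{sec:definitions}.

\subsection{Introduction}

\subsubsection{Lifted plans}

A \emph{lifted plan} is a pair $(X,Y)$ of bounded real random variables such
that $X\in[0,1)$ has law $f$ and $Y-\fl{Y}$ has law $g$. Its \emph{mean winding
number} is $\E\fl{Y}$.

\subsubsection{Quantile pairs}

Since $F$ is nondecreasing and left continuous, the set $\{t;\ F(t)\le u\}$ is
the closed half-line ending at $F^{-1}(u)$. Thus
\begin{equation}\label{eq:inverse}
  t\le F^{-1}(u)\iff F(t)\le u ,
\end{equation}
and likewise for $G$ and $G^\alpha$. Let $U$ be uniform on $[0,1)$ and set, for
$\alpha\in\R$,
\[
  X^*=F^{-1}(U),\qquad Y^*_\alpha=(G^\alpha)^{-1}(U)=G^{-1}(U+\alpha),
\]
so that $\Phi(\alpha)=\E\,h(|Y^*_\alpha-X^*|)$. By~\eqref{eq:inverse}, the
variables $F^{-1}(U)$ and $G^{-1}(U)$ lie in $[0,1)$ and have laws $f$ and $g$.
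Moreover, $U+\alpha$ is uniform modulo $1$ and $G^{-1}(u+1)=G^{-1}(u)+1$. Hence
$(X^*,Y^*_\alpha)$ is a lifted plan.

\subsection{Preliminary results}

\begin{proposition}\label{prop}
For all real numbers $\alpha$ and $s$,
\[
  \E|Y^*_\alpha-X^*-s|=\int_0^1|F(t)-G^\alpha(t+s)|\,dt ,
\]
and this quantity is at most $\E|Y-X-s|$ for every lifted plan $(X,Y)$ with
mean winding number~$\alpha$.
\end{proposition}

We shall use three identities on integer parts. The first one comes from the
integral form of Hermite's identity.

\begin{lemma}\label{lem}
\leavevmode
\begin{itemize}
\item[\upshape(a)] For all real $a,b$ and either choice of sign,
$\int_0^1\big|\fl{b\pm t}-\fl{a\pm t}\big|\,dt=|b-a|$.
\item[\upshape(b)] For all real $u,t$, we have
$\fl{F^{-1}(u)-t}=\fl{u-F(t)}$, and likewise for $G^\alpha$.
\item[\upshape(c)] If $(X,Y)$ is a lifted plan with mean winding number
$\alpha$, then $\E\fl{X-t}=-F(t)$ and $\E\fl{Y-t}=-G^\alpha(t)$ for all real
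$t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $[0,1)$, the function $t\mapsto\fl{a+t}$ equals $\fl a+1$ on an interval
of length $a-\fl a$, and $\fl a$ elsewhere. Its integral is therefore $a$.
Since $\fl{b+t}-\fl{a+t}$ does not change sign, the identity with the sign $+$
follows. Changing $t$ into $1-t$ gives the other one.

(b) For $k\in\Z$, Equivalence~\eqref{eq:inverse} at the point $t+k$ reads
$k\le F^{-1}(u)-t\iff k\le u-F(t)$.

(c) For $t\in[0,1)$ we have $\fl{X-t}=-\mathbf 1_{\{X<t\}}$, so
$\E\fl{X-t}=-F(t)$. Both sides decrease by $1$ when $t$ increases by $1$, so
this holds for all $t$. Applied to $Y-\fl Y$, the same identity gives
$\E\fl{Y-t}-\alpha=-G(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Consider the crossing numbers
\[
  N_t=\fl{Y-s-t}-\fl{X-t},\qquad N^*_t=\fl{Y^*_\alpha-s-t}-\fl{X^*-t}.
\]
By (a) and Tonelli's theorem,
\begin{equation}\label{eq:length}
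  \E|Y-X-s|=\int_0^1\E|N_t|\,dt,\qquad
  \E|Y^*_\alpha-X^*-s|=\int_0^1\E|N^*_t|\,dt .
\end{equation}
By (b), $N^*_t=\fl{U-G^\alpha(t+s)}-\fl{U-F(t)}$. Applying (a) in the variable
$U$, we get
\[
  \E|N^*_t|=|F(t)-G^\alpha(t+s)| .
\]
On the other hand, by (c),
\[
  \E|N_t|\ \ge\ |\E N_t|=|F(t)-G^\alpha(t+s)| .
\]
Inserting these two relations in~\eqref{eq:length} proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
For every $\alpha$, the law of $(X^*,Y^*_\alpha)$ modulo $1$ belongs to
$\Pi(f,g)$. Since $d(x,y)\le|y-x|$ and $h$ is nondecreasing,
$\MK_c(f,g)\le\Phi(\alpha)$.

Conversely, let $\pi\in\Pi(f,g)$ and let $(X,Y_0)\in[0,1)^2$ have law $\pi$.
Let $Y$ be the point of $Y_0+\Z$ which lies in $[X-\frac12,X+\frac12)$. Then
$(X,Y)$ is a lifted plan and $|Y-X|=d(X,Y_0)$. Put $\alpha=\E\fl Y$.

The right derivative $h'_+$ is nonnegative, nondecreasing and right continuous,
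so $h'_+(r)=m([0,r])$ for a locally finite positive measure $m$ on
$[0,\infty)$. Integrating from $0$ to $|z|$ gives
\[
  h(|z|)=h(0)+\int_{[0,\infty)}\psi_s(z)\,dm(s),\qquad
  \psi_s(z):=\max(|z|-s,0)=\frac{|z-s|+|z+s|}2-s .
\]
Proposition~\ref{prop}, applied at $s$ and at $-s$, shows that
$\E\,\psi_s(Y-X)\ge\E\,\psi_s(Y^*_\alpha-X^*)$. Integrating with respect to
$m$, we obtain by Tonelli's theorem
\[
  \iint c\,d\pi=\E\,h(|Y-X|)\ \ge\ \E\,h(|Y^*_\alpha-X^*|)=\Phi(\alpha).
\]
As $\pi$ was arbitrary, $\MK_c(f,g)\ge\inf_\alpha\Phi(\alpha)$.
\end{proof}

\end{document}
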